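\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Exponential locality of strongly convex programs with randomly perturbed constraints on one- and two-dimensional networks: Application to distributed MPC}
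\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strongly convex programs whose subsystems lie on a line or in the plane, with bounded density, and are coupled over a bounded range by additive constraints and quadratic penalties. We assume uniformly bounded data and a uniform Slater-type margin. Under these assumptions alone, the influence of data at distance $k$ can decay as slowly as $1/k$. We prove that the decay becomes exponential when the right-hand sides of all coupling constraints receive independent perturbations with bounded densities, however small. More precisely, a subsystem that ignores all couplings beyond distance $k$ finds its component of the solution of the perturbed problem with expected error at most $C_0e^{-k/\ell_0}$. The constants do not depend on the size of the network, and no linear independence of active constraints is assumed. Our bound on $\ell_0$ is linear in the bound on the noise densities on the line, and triply exponential in it in the plane. For inequality constraints with a known Slater vector, we give a local algorithm that also has exponentially small expected error and whose output is always feasible. We apply the results to the open-loop problems of distributed model predictive control with randomly tightened constraints or noisy disturbance forecasts.
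\end{abstract}

\section{Introduction}
Model predictive control (MPC) of a road network, a power grid or a platoon requires the solution of a large constrained convex program at every sampling instant. Distributed schemes divide this work among the subsystems. Their scalability depends on how far a subsystem has to look in order to determine its own optimal input, since in $k$ rounds of communication between neighbors information travels only $k$ steps.

Dual decomposition is a standard tool for such problems \cite{DKS,GR,NO}. Necoara and Nedelcu \cite{NN} proved rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$ for inexact dual gradient and fast gradient methods under strong convexity and Slater's condition. They obtained feasible inputs by tightening all coupling constraints by the same amount. Their iteration bounds are polynomial in the inverse accuracy and grow with the network. Experiments, on the other hand, often show iteration counts that do not grow with it \cite{SREF}.

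The usual explanation is exponential decay of sensitivity \cite{NA,RT,SAZ}. For unconstrained linear-quadratic control on graphs of subexponential growth, this property makes controllers of radius $k$ exponentially close to optimal \cite{SLQ}. That paper leaves the constrained case for future work. With constraints, the size-independent estimates of \cite{SAZ} require the gradients of the active constraints to be \emph{uniformly} linearly independent. This is a condition on the unknown solution, and without it exponential decay can fail \cite{LHQ}. Perturbing the right-hand sides makes linear independence generic \cite{SR}, but not uniform: a large network can contain nearly degenerate regions at locations selected by the optimizer. Probabilistic analyses of first order methods in the spirit of \cite{ST}, such as \cite{AS,CC,Xi}, randomize the matrix or the objective and address global convergence rather than locality.

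In this paper we show that in one and two dimensions the uniform independence hypothesis can be replaced by an arbitrarily small amount of noise in the right-hand sides. For example, it suffices to tighten the constraints as in \cite{NN}, but by independent random amounts.

The closest results that we know come from statistical physics, because the perturbed dual problem is the ground state problem of a spin system in a random field. Aizenman and Wehr \cite{AW} discovered the regularizing effect of weak disorder in two dimensions. Exponential decay was proved for the random field Ising model in \cite{AHP,DX}, using its monotonicity. For general interactions, much slower decay of spatial averages is proved in \cite{DHP}. Our dual problems have arbitrary signs and are not monotone in that sense, so we use convexity instead.

{\em Contribution.} Under Assumptions \ref{as:net}--\ref{as:noise} below we obtain the following results.
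\begin{enumerate}
\item We bound the expectation of every principal minor of the inverse Hessian of a regularized dual problem (Lemma \ref{lem:det}).
\item We show that in dimensions one and two these bounds force the inverse of a positive definite matrix of finite range to decay exponentially, although its entries may be arbitrarily dependent (Theorem \ref{th:matrix}).
\item Our main result, Theorem \ref{th:main}, states that each component of the solution of the perturbed problem is determined up to expected error $\epsilon$ by the data within distance $\mathcal O(\log(1/\epsilon))$, uniformly in the size of the network. Without noise, a distance of order $1/\epsilon$ can be necessary (Section \ref{sec:example}).
\item For inequality constraints with a known Slater vector, we obtain the same order of locality together with exact feasibility (Theorem \ref{th:feas}).
\item We apply these results to MPC problems on two-dimensional networks with a fixed horizon, and on chains with an arbitrary horizon.
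\end{enumerate}
The constants depend on the noise level. In the plane they are very large, so that result is qualitative.

{\em Paper outline.} Section \ref{sec:dual} introduces the dual problem and the determinant estimate. Section \ref{sec:decay} proves the matrix decay theorem. Section \ref{sec:primal} contains the locality theorem and the feasible algorithm, and Section \ref{sec:mpc} treats MPC.

{\em Notation:} We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the Euclidean norm and inner product. Positions $z\in\R^d$ are measured in the maximum norm $|z|$, with closed balls $B(z,r)$. Lengths of curves are Euclidean. The principal submatrix of $G$ on an index set $S$ is $G_S$.

\subsection{Problem formulation}
Let $V$ be a set of $M$ subsystems and $\bU=\prod_{i\in V}\bU_i$. The couplings are functions $h_j$, which we call \emph{rows}. There are $p$ rows, divided into inequalities $\cI$, equalities $\cE$ and quadratic penalties $\cQ$. We consider the problem
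\begin{equation}\label{primal}
\begin{split}
F^*=\min_{\bu\in\bU}\ &F(\bu)\quad\Big(=\sum_{i\in V}f_i(\bu_i)+\frac12\sum_{j\in\cQ}h_j(\bu)^2\Big)\\
\text{s.t.: }&h_j(\bu)+\xi_j\le0\ \ (j\in\cI),\qquad h_j(\bu)+\xi_j=0\ \ (j\in\cE),
\end{split}
\end{equation}
and denote its solution by $\bu^*$. We put $\xi_j=0$ for $j\in\cQ$. All constants in the following assumptions are positive.

\begin{assumption}\label{as:net}
We have $V\subset\Z^d$ with $d\in\{1,2\}$. Each row $j$ has a site $z_j\in\Z^d$, at most $b$ rows share a site, and $h_j(\bu)=\sum_{i\in V:\,|i-z_j|\le1}h_{ji}(\bu_i)$.
\end{assumption}

\begin{assumption}\label{as:data}
Each $\bU_i$ is convex and compact, with diameter at most $D$. On $\bU_i$, the function $f_i$ is $\sigma_F$-strongly convex and $c_F$-Lipschitz, and the functions $h_{ji}$ are convex and $c_h$-Lipschitz. For $j\in\cE\cup\cQ$ the $h_{ji}$ are affine, and $|h_j|\le c_Q$ on $\bU$ for $j\in\cQ$.
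\end{assumption}

\begin{assumption}\label{as:slater}
Problem \eqref{primal} is feasible whenever $|\xi_j|\le2\gamma$ for all $j\in\cI\cup\cE$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $\xi_j$, $j\in\cI\cup\cE$, are independent random variables with values in $[-\gamma,\gamma]$ and densities bounded by $\phi$. All other data are deterministic.
\end{assumption}

A network on the line or in the plane with bounded density and bounded coupling range satisfies Assumption \ref{as:net} after nearby subsystems are grouped. A ring can be folded onto a line. If $\cE=\emptyset$, then Assumption \ref{as:slater} is Slater's condition with margin $2\gamma$.

\section{The dual problem under random perturbations}\label{sec:dual}
Deleting a row from \eqref{primal} amounts to fixing its multiplier at zero. Our aim is therefore to estimate the effect of one multiplier on a distant one.

\subsection{A framework for local dual information}
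For $\lambda\in\R^p$ with $\lambda_\cI\ge0$, let $\bu_i(\lambda)$ be the solution and $q_i(\lambda)$ the value of the \emph{inner problem}
\[
\min_{\bu_i\in\bU_i}\ f_i(\bu_i)+\sum_{j:\,|z_j-i|\le1}\lambda_jh_{ji}(\bu_i).
\]
Written as a minimization, the \emph{dual problem} is
\begin{equation}\label{dual}
\min_{\lambda_\cI\ge0}\ \Phi(\lambda)-\ip{\xi,\lambda},\qquad
\Phi(\lambda)=-\sum_{i\in V}q_i(\lambda)+\frac12\sum_{j\in\cQ}\lambda_j^2 .
\end{equation}
We use the following constants, none of which depends on $M$:
\begin{equation}\label{constants}
\begin{gathered}
L=1+\frac{9c_h^2}{\sigma_F},\qquad \alpha=\log\Big(1+\frac{\gamma}{18c_hD}\Big),\qquad c_*=c_F+9bc_Qc_h,\\
\Lambda=c_Q+\frac{2c_*D}{\gamma}\sum_{z\in\Z^d}e^{-\alpha|z|},\qquad K=L\max\{1,2\Lambda\phi\}.
\end{gathered}
\end{equation}
Part (ii) of the next lemma is a local version of the Slater bound on multipliers used in \cite{NN,NO}.

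\begin{lemma}[see Appendix]\label{lem:basic}
Let Assumptions \ref{as:net}--\ref{as:slater} hold and let $|\xi_j|\le\gamma$ for all $j$.

(i) The function $\Phi$ is convex and differentiable, and
\begin{align}
\|\bu_i(\lambda)-\bu_i(\lambda')\|&\le\frac{c_h}{\sigma_F}\sum_{j:\,|z_j-i|\le1}|\lambda_j-\lambda_j'|,\label{ulip}\\
|\partial_j\Phi(\lambda)-\partial_j\Phi(\lambda')|&\le L\sum_{j':\,|z_{j'}-z_j|\le2}|\lambda_{j'}-\lambda'_{j'}|.\label{glip}
\end{align}

(ii) Problem \eqref{dual} has a solution. Every solution $\lambda$ satisfies $\bu(\lambda)=\bu^*$ and $\max_j|\lambda_j|\le\Lambda$.
\end{lemma}

\subsection{A determinant estimate for the dual Hessian}
To work with second derivatives we regularize. The estimates will not depend on the regularization parameter $\varepsilon>0$. Let $\Phi_\varepsilon(\lambda)$ be the average of $\Phi(\lambda+s)$ against a smooth probability density in $s$ with compact support in $(0,\varepsilon)^p$. This function is smooth on a neighborhood of the dual feasible set, and its Hessian dominates the diagonal matrix with ones on $\cQ$ and zeros elsewhere. By \eqref{glip}, the $(j,j')$ entry of the Hessian is at most $L$ in absolute value and vanishes if $|z_j-z_{j'}|>2$.

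Let $I_j=[0,\Lambda]$ for $j\in\cI$ and $I_j=[-\Lambda,\Lambda]$ otherwise, and let $\psi_j$ be the logarithmic barrier of $I_j$. Choose a set $\cN$ of \emph{free} rows, and fix every other multiplier $\lambda_j$ at a deterministic value in $I_j$. The corresponding \emph{restricted problem} is
\begin{equation}\label{restricted}
\min_{\lambda_\cN}\ \Phi_\varepsilon(\lambda)+\varepsilon\sum_{j\in\cN}\psi_j(\lambda_j)-\ip{\xi_\cN,\lambda_\cN}.
\end{equation}
It has a unique solution for every $\xi_\cN\in\R^\cN$. Let $H$ denote its Hessian at the solution, divided by $L$.

\begin{lemma}\label{lem:det}
Under Assumptions \ref{as:net}--\ref{as:noise}, the random matrix $H$ is positive definite and satisfies
\begin{gather}
|H_{jj'}|\le1\ \text{ for }j\ne j',\qquad H_{jj'}=0\ \text{ for }|z_j-z_{j'}|>2,\label{H1}\\
\E\det (H^{-1})_S\le K^{|S|}\qquad\forall S\subseteq\cN.\label{H2}
\end{gather}
Moreover, $(H^{-1})_{jj}\le L$ for $j\in\cN\cap\cQ$.
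\end{lemma}

\begin{proof}
The barrier contributes a positive diagonal matrix, which gives definiteness and leaves \eqref{H1} intact. For $j\in\cQ$ we have $\ip{v,Hv}\ge v_j^2/L$, so $(H^{-1})_{jj}\le L$. By Fischer's inequality and $L\le K$, it suffices to prove \eqref{H2} when $S\cap\cQ=\emptyset$.

Fix all $\xi_j$ with $j\notin S$. By the implicit function theorem, the map $\xi_S\mapsto\lambda_S$ on $\R^S$ has the positive definite Jacobian $(H^{-1})_S/L$. It is therefore injective. Its image has volume at most $(2\Lambda)^{|S|}$, so a change of variables gives
\[
\int_{\R^S}\det(H^{-1})_S\,d\xi_S\le(2\Lambda L)^{|S|}.
\]
Since the density of $\xi_S$ is at most $\phi^{|S|}$, we get \eqref{H2}.
\end{proof}

The change of variables is the familiar bound on a Monge--Amp\`ere measure. Inequality \eqref{H2} plays the role that the Wegner and Minami estimates \cite{Mi,We} play for random Schr\"odinger operators. Here, however, every entry of $H$ can depend on the whole vector $\xi$, so \eqref{H2} must also take the place of spatial independence.

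\section{Decay estimates for the inverse dual Hessian}\label{sec:decay}
In this section $H$ is any random symmetric positive definite matrix that satisfies \eqref{H1} and \eqref{H2} with $K\ge1$. Its finitely many indices have sites in $\Z^d$, at most $b$ per site. The letter $C$ denotes constants that depend only on $b$. For $\Omega\subset\R^d$ we write $\|v\|_\Omega^2=\sum_{z_j\in\Omega}v_j^2$.

\begin{theorem}\label{th:matrix}
Let $d\in\{1,2\}$. There are $\ell\ge2$ and $\kappa>0$, depending only on $d$, $b$ and $K$, with the following property. For every $z\in\Z^d$ and every integer $m\ge1$, with probability at least $1-2e^{-m}$,
\begin{equation}\label{decay}
\|H^{-1}c\|_{B(z,\ell)}\le\ell e^{\kappa-m}\ip{c,H^{-1}c}^{1/2}\quad\text{for all $c$ that vanish on }B(z,4m\ell).
\end{equation}
For $d=1$ we can take $\ell\le CK$ and $\kappa\le1$. For $d=2$ we can take $\ell\le\exp\exp\exp(CK)$ and $\kappa\le CK$.
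\end{theorem}

We first reduce the theorem to a statement about one cube of size $\ell$, and then prove that statement in each dimension.

\subsection{Cutoff functions}
We call $v$ \emph{harmonic on} $\Omega$ if there is a diagonal matrix $W\succeq0$ such that $((H+W)v)_j=0$ whenever $z_j\in\Omega$. For $\chi:\R^d\to\R$ put $(\chi v)_j=\chi(z_j)v_j$ and
\[
\partial\chi(z)=\sup_{|z'-z|\le2}|\chi(z')-\chi(z)|,\qquad \cD(\chi,v)=\sum_j\partial\chi(z_j)^2v_j^2 .
\]
If $v$ is harmonic on $\Omega$ and $\chi$ vanishes outside $\Omega$, then $\ip{\chi^2v,(H+W)v}=0$. Subtracting this quantity and using \eqref{H1}, we obtain
\begin{equation}\label{cacc}
\ip{\chi v,(H+W)\chi v}=-\frac12\sum_{j,j'}H_{jj'}\big(\chi(z_j)-\chi(z_{j'})\big)^2v_jv_{j'}\le c_0\cD(\chi,v),\qquad c_0=13b.
\end{equation}
Local degeneracy of $H$ is measured by
\[
g_j(r)=\max\big\{v_j^2/\ip{v,Hv}:\ v\ne0\text{ is supported in }B(z_j,r)\big\}.
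\]
If in \eqref{cacc} we also have $\chi(z_j)=1$ and $\chi=0$ outside $B(z_j,r)$, then
\begin{equation}\label{point}
v_j^2\le c_0\,g_j(r)\,\cD(\chi,v).
\end{equation}
A product $\prod_{a=1}^ng_{j_a}(r_a)$ is called \emph{separated} if $|z_{j_a}-z_{j_{a'}}|>r_a$ for all $a\ne a'$.

\begin{lemma}\label{lem:product}
A separated product of $n$ factors has expectation at most $K^n$.
\end{lemma}

\begin{proof}
Let $S=\{j_1,\dots,j_n\}$ and $\Sigma=((H^{-1})_S)^{-1}$. This is a Schur complement of $H$, so $\ip{s,\Sigma s}=\min\{\ip{v,Hv}:v_S=s\}$. A maximizer in the definition of $g_{j_a}(r_a)$ vanishes on $S\setminus\{j_a\}$. Hence $\Sigma_{j_aj_a}\le1/g_{j_a}(r_a)$. Hadamard's inequality gives $\prod_ag_{j_a}(r_a)\le1/\det\Sigma=\det(H^{-1})_S$, and \eqref{H2} applies.
\end{proof}

\subsection{A criterion at a single scale}
Fix $\ell\ge2$. For $y\in\Z^d$ let $B_y=B(\ell y,\ell)$ and $B_y^+=B(\ell y,4\ell)$. Define
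\begin{equation}\label{tk}
\theta=e^{-40},\qquad t=\frac{4c_0}{\theta\ell^2},\qquad\kappa=Ktb(9\ell)^d,\qquad p_0=e^{-864(2+\kappa)}.
\end{equation}
We are interested in the contraction inequality
\begin{equation}\label{contract}
\|v\|_{B_y}^2\le\theta\|v\|_{B_y^+}^2 .
\end{equation}
Let $\chi_y$ be a $1/\ell$-Lipschitz function that equals $1$ on $B_y$ and $0$ outside $B(\ell y,2\ell)$. Then
\begin{equation}\label{linear}
\cD(\chi_y,v)\le4\ell^{-2}\|v\|^2_{B_y^+}.
\end{equation}
By \eqref{cacc}, inequality \eqref{contract} therefore holds whenever $v$ is harmonic on $B_y^+$ with a matrix $W$ whose entries on $B_y^+$ are at least $t$.

A \emph{certificate at $y$} is a random variable $Z_y$ with two properties:
\begin{enumerate}
\item[(a)] It is a linear combination, with deterministic nonnegative coefficients, of separated products whose sites lie in $B_y^+$ and whose radii are at most $3\ell$.
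\item[(b)] If $Z_y<1$, then \eqref{contract} holds for every $v$ that is harmonic on $B_y^+$.
\end{enumerate}
The \emph{weight} of a combination as in (a) is the number obtained by replacing each factor $g_j(r)$ by $K$.

The next lemma is modeled on finite-volume criteria for localization \cite{ASFH}. When a cube fails to contract, we add $t$ to the diagonal on it and pay for the change with a determinant.

\begin{lemma}\label{lem:criterion}
If every $y\in\Z^d$ has a certificate of weight at most $p_0$, then for $z=0$ and every $m\ge1$ the estimate \eqref{decay} holds with probability at least $1-2e^{-m}$.
\end{lemma}

\begin{proof}
Call $y$ \emph{bad} if $Z_y\ge1$. Among any $n$ distinct points, at least $n/144$ are congruent modulo $12\Z^d$. Their cubes $B_y^+$ are at least $4\ell$ apart, so the product of their certificates is a combination of separated products. Lemma \ref{lem:product} and Markov's inequality show that
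\begin{equation}\label{allbad}
\Pr\{n\text{ given distinct points are all bad}\}\le p_0^{n/144}=e^{-6(2+\kappa)n}.
\end{equation}

For a finite set $Y\subset\Z^d$, let $W_Y=t\sum_{y\in Y}\mathbf 1_{B_y^+}$, viewed as a diagonal matrix, and let $H_Y=H+W_Y$. Expanding in principal minors and using \eqref{H2}, we have
\begin{equation}\label{detratio}
\E\,\frac{\det H_Y}{\det H}=\sum_S\E\det(H^{-1})_S\prod_{j\in S}(W_Y)_{jj}\le e^{K\operatorname{tr}W_Y}\le e^{\kappa|Y|}.
\end{equation}

A \emph{walk} is a sequence $0=y_0,\dots,y_m$ in $\Z^d$ with $|y_{a+1}-y_a|\le3$. There are at most $98^m\le e^{5m}$ pairs consisting of a walk and a set $Y'\subseteq\{y_0,\dots,y_{m-1}\}$. By \eqref{allbad}, \eqref{detratio} and Markov's inequality, with probability at least $1-2e^{-m}$ all these pairs satisfy:
\begin{enumerate}
\item[(E1)] if all points of $Y'$ are bad, then $|Y'|\le m/(2+\kappa)$;
\item[(E2)] if $|Y'|\le m/(2+\kappa)$, then $\det H_{Y'\cup\{y_m\}}\le e^{7m+\kappa}\det H$.
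\end{enumerate}

Assume (E1) and (E2), and let $c$ vanish on $B(0,4m\ell)$. Write $v^Y=H_Y^{-1}c$. If $y\notin Y$, the resolvent identity gives
\[
v^Y=\big(I+t(H_Y^{-1})_{B_y^+}\big)v^{Y\cup\{y\}}\quad\text{on }B_y^+ .
\]
All eigenvalues of the matrix in parentheses are at least one, so its norm is at most its determinant. Thus
\begin{equation}\label{treat}
\|v^Y\|_{B_y^+}\le\frac{\det H_{Y\cup\{y\}}}{\det H_Y}\,\|v^{Y\cup\{y\}}\|_{B_y^+},
\end{equation}
and this is trivially true for $y\in Y$ as well.

We now construct a walk, starting from $y_0=0$ and $Y=\emptyset$. For $a<m$ the vector $c$ vanishes on $B_{y_a}^+$, so $v^Y$ is harmonic there. If $y_a$ is not bad, or if $y_a\in Y$, we apply \eqref{contract} to $v^Y$. Otherwise we apply \eqref{treat} and add $y_a$ to $Y$. In both cases, $B_{y_a}^+$ is covered by the at most $49$ cubes $B_y$ with $|y-y_a|\le3$. We let $y_{a+1}$ index the one on which the current vector $v^Y$ has the largest norm.

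The points added to $Y$ are bad and distinct. By (E1), at least $m/2$ of the steps therefore use \eqref{contract}. At $y_m$ we apply \eqref{treat} once more and add $y_m$ to $Y$. For this final set,
\[
t\|v^Y\|^2_{B_{y_m}^+}\le\ip{v^Y,H_Yv^Y}=\ip{c,H_Y^{-1}c}\le\ip{c,H^{-1}c}.
\]
The determinant ratios telescope, and (E2) yields
\[
\|H^{-1}c\|_{B_0}^2\le49^m\theta^{m/2}e^{14m+2\kappa}t^{-1}\ip{c,H^{-1}c}\le\ell^2e^{2\kappa-2m}\ip{c,H^{-1}c}.\qedhere
\]
\end{proof}

The hypotheses on $H$ are invariant under translations. To prove Theorem \ref{th:matrix}, it thus remains to choose $\ell$ and to construct a certificate at $y=0$ of weight at most $p_0$.

\subsection{Networks on the line}
Let $T=\sum_{z_j\in B_0}g_j(3\ell)$. If $v$ is harmonic on $B_0^+$, and $\chi$ equals $1$ on $B_0$ and $0$ outside $B(0,2\ell)$, then \eqref{point} gives
\begin{equation}\label{trace}
\|v\|_{B_0}^2\le c_0T\,\cD(\chi,v).
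\end{equation}
Together with \eqref{linear}, this shows that $tT$ is a certificate. Its weight is at most $Ktb(3\ell)^d\le\kappa$. For $d=1$ we have $\kappa=36bc_0K/(\theta\ell)$. An integer $\ell$ that is a sufficiently large multiple of $\lceil K\rceil$, with the multiple depending only on $b$, makes $\kappa\le e^{-2592}\le p_0$. This proves Theorem \ref{th:matrix} for $d=1$.

\subsection{Networks in the plane}
For $d=2$, the numbers $\kappa=324bc_0K/\theta$ and $p_0$ do not depend on $\ell$. Enlarging the cube no longer improves the previous certificate. We shall instead construct a cutoff, adapted to $H$, that improves \eqref{linear} by an arbitrarily large factor.

Let $\Theta>0$, $A\ge16$ and $w\ge4$, with $Aw\le\ell$. Define the \emph{stiff set} at scale $w$ and its neighborhood by
\[
\cS_w=\Big\{z\in B(0,2\ell):\sum_{z_j\in B(z,w)}g_j(Aw)\le\Theta w^2\Big\},\qquad\cS_w^+=\cS_w+B(0,2).
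\]
Harmonic vectors have little mass near the stiff set, so a cutoff can be steep there at little cost. The proof uses logarithmic cutoffs, as in arguments of Mermin--Wagner type \cite{MW}.

\begin{lemma}\label{lem:stiff}
There is $C_1$, depending only on $b$, such that every $v$ harmonic on $B_0^+$ satisfies
\[
\|v\|^2_{\cS_w^+}\le\frac{C_1\Theta}{\log A}\|v\|_{B_0^+}^2 .
\]
\end{lemma}

\begin{proof}
Partition the plane into squares of side $w/2$. Consider a square $\Omega$, with center $\zeta$, that meets $\cS_w^+$. It lies within distance $w/2+2\le w$ of a point of $\cS_w$, so $\sum_{z_j\in\Omega}g_j(Aw)\le\Theta w^2$. Put $\varrho(z)=\max\{|z-\zeta|,w\}$ and
\[
\chi(z)=\max\Big\{0,\ 1-\frac{\log(\varrho(z)/w)}{\log(A/2)}\Big\}.
\]
This function equals $1$ on $\Omega$ and vanishes outside $B(\zeta,Aw/2)$. Moreover, $\partial\chi(z)\le8/(\varrho(z)\log A)$, and $\partial\chi=0$ outside $B(\zeta,Aw)\subset B_0^+$. By \eqref{point},
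\[
\|v\|_\Omega^2\le\frac{64c_0\Theta}{\log^2A}\sum_{z_j\in B(\zeta,Aw)}\frac{w^2}{\max\{|z_j-\zeta|,w\}^2}\,v_j^2 .
\]
We sum over the squares. For fixed $j$, the centers within distance $w$ of $z_j$ contribute a bounded amount to the coefficient of $v_j^2$ in the last sum. So do the centers in each of the $\mathcal O(\log A)$ dyadic annuli between the radii $w$ and $Aw$. The result follows.
\end{proof}

We now fix the parameters, in this order:
\begin{equation}\label{params}
\begin{gathered}
\bar T=\frac{18bK}{p_0},\qquad R=\Big\lceil\big(1152(1+C_1)c_0\bar T/\theta\big)^{1/2}\Big\rceil,\qquad\Theta=324e^2bRK,\\
A=\lceil e^{R^2\Theta}\rceil,\qquad J=16RA^4,\qquad w_\nu=A^{2\nu}\ \ (1\le\nu\le J+1),\qquad\ell=24w_{J+1}.
\end{gathered}
\end{equation}
Since $\log(1/p_0)\le CK$, we have $\ell\le\exp\exp\exp(CK)$. Define
\[
\rho=1+\frac RJ\sum_{\nu=1}^J\mathbf 1_{\cS_{w_\nu}},
\]
and let the \emph{$\rho$-length} of a polygonal curve be the integral of $\rho$ along it.

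The next lemma says that crossing an annulus is expensive. A short curve is nearly straight at most scales, and there are too few nearly straight curves for any of them to avoid the stiff set. This opposition between straightness and length goes back to \cite{AB}, and it also underlies \cite{AHP,DX}.

\begin{lemma}\label{lem:cross}
There is a random variable $Z'$ of the form (a), with $y=0$ and weight at most $p_0/2$, that has the following property. If $Z'<1$, then every polygonal curve from $B_0$ to the boundary of $B(0,2\ell)$ has $\rho$-length at least $R\ell/8$.
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $Z'$.} For $1\le\nu\le J$ write
\[
w=w_\nu,\qquad r=w_{\nu+1}=A^2w,\qquad n=n_\nu=\frac{\ell}{24Aw}=A^{2(J-\nu)+1}.
\]
Let $\mathcal P_\nu$ be the set of continuous maps $P:[0,R\ell]\to B(0,2\ell)$ with $P(0)\in B_0$ that are affine between consecutive multiples of $r$, with vertices in $w\Z^2$ and consecutive vertices at distance at most $r+w$. There are at most $(3\ell/w)^2=(72An)^2$ initial points. Each of the $24Rn/A$ steps has at most $(2A^2+3)^2\le A^5$ choices. Our parameters satisfy $n\ge A\ge240R\log A$, so
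\begin{equation}\label{entropy}
|\mathcal P_\nu|\le(72An)^2\exp(120Rn\log A/A)\le(72n^2)^2e^{n/2}\le e^n .
\end{equation}

The $R\ell/w$ multiples of $w$ in $[0,R\ell)$ are called \emph{grid times}. For $P\in\mathcal P_\nu$ and a grid time $\tau$, put
\[
X_P(\tau)=w^{-2}\sum_{z_j\in B(P(\tau),4w)}g_j(Aw),\qquad
Z_P=\Big(\frac{4w}{\Theta\ell}\Big)^n\sum_{(\tau_1,\dots,\tau_n)}\ \prod_{a=1}^nX_P(\tau_a).
\]
The sum runs over ordered tuples of grid times whose points $P(\tau_a)$ are pairwise more than $2Aw$ apart. Since $2Aw-8w\ge Aw$, expanding $Z_P$ gives only separated products, and their sites lie in $B_0^+$. Each $X_P(\tau)$ has weight at most $81bK$. Hence $Z_P$ has weight at most $(324bRK/\Theta)^n=e^{-2n}$.

Set $Z'=\sum_{\nu=1}^J\sum_{P\in\mathcal P_\nu}Z_P$. By \eqref{entropy}, its weight is at most $\sum_\nu e^{-n_\nu}\le2e^{-A}$. This is at most $p_0/2$, because $A\ge R^2\ge18/p_0$.

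\emph{Step 2: choice of a scale.} Suppose that a curve $\Gamma$ as in the statement has $\rho$-length less than $R\ell/8$. We must show that $Z'\ge1$. Stop $\Gamma$ when it first reaches the boundary of $B(0,2\ell)$, and parametrize it by arc length on $[0,\tau_*]$. Since $\rho\ge1$, we have $\tau_*<R\ell$, and we extend $\Gamma$ as a constant up to time $R\ell$.

Let $\Gamma_\nu$ be the piecewise affine interpolation of $\Gamma$ at the multiples of $w_\nu$. The derivatives $\Gamma_\nu'$ are the averages of $\Gamma'$ over nested partitions. Their successive differences are therefore orthogonal in $L^2$, and
\[
\sum_{\nu=1}^J\int_0^{R\ell}\|\Gamma_\nu'-\Gamma_{\nu+1}'\|^2\le\int_0^{R\ell}\|\Gamma'\|^2\le R\ell .
\]
Fewer than $J/4$ of these terms exceed $4R\ell/J$. By the bound on the $\rho$-length, the lengths that $\Gamma$ travels in the sets $\cS_{w_\nu}$ sum to less than $J\ell/8$. Fewer than $J/2$ of these lengths exceed $\ell/4$. We can thus fix $\nu$ such that
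\[
\int_0^{R\ell}\|\Gamma_\nu'-\Gamma_{\nu+1}'\|^2\le\frac{4R\ell}{J}=\frac{\ell}{4A^4}
\]
and $\Gamma$ travels a length at most $\ell/4$ in $\cS_w$, where $w=w_\nu$.

Divide $[0,R\ell)$ into half-open intervals of length $r$. Call an interval \emph{bent} if the integral of $\|\Gamma_\nu'-\Gamma_{\nu+1}'\|$ over it exceeds $w$. By the Cauchy--Schwarz inequality, the integral of the square then exceeds $w^2/r=r/A^4$. The bent intervals consequently have total length at most $\ell/4$. On every other interval, $|\Gamma_\nu-\Gamma_{\nu+1}|\le w$.

Round the vertices of $\Gamma_{\nu+1}$ to nearest points of $w\Z^2$. Since $\ell$ is a multiple of $w$, this gives some $P\in\mathcal P_\nu$, and $|P-\Gamma_{\nu+1}|\le w/2$.

\emph{Step 3: counting tuples.} Let $\mathcal T$ be the set of times $\tau\le\tau_*$ that lie in no bent interval and satisfy $\Gamma(\tau)\notin\cS_w$. The $1$-Lipschitz function $\tau\mapsto|\Gamma(\tau)|$ takes every value in $[\ell,2\ell]$ on $[0,\tau_*]$. Since $[0,\tau_*]\setminus\mathcal T$ has measure at most $\ell/2$, the image of $\mathcal T$ has measure at least $\ell/2$.

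For $\tau\in\mathcal T$ let $\hat\tau=w\lfloor\tau/w\rfloor$. As $\Gamma(\hat\tau)=\Gamma_\nu(\hat\tau)$, we have $|\Gamma(\tau)-P(\hat\tau)|\le3w$. Hence $B(\Gamma(\tau),w)\subset B(P(\hat\tau),4w)$, and $\Gamma(\tau)\notin\cS_w$ implies $X_P(\hat\tau)>\Theta$.

We choose $\tau_1,\dots,\tau_n$ successively among these times $\hat\tau$. A previous choice $\tau_a$ rules out $\hat\tau$ only if $|P(\hat\tau)-P(\tau_a)|\le2Aw$. In that case $|\Gamma(\tau)|$ lies within $3Aw$ of $|P(\tau_a)|$. The excluded values of $|\Gamma(\tau)|$ thus have measure at most $6Awn=\ell/4$. The times in $\mathcal T$ that remain have measure at least $\ell/4$, and so they provide at least $\ell/(4w)$ grid times.

The sum in $Z_P$ therefore has at least $(\ell/(4w))^n$ terms that exceed $\Theta^n$. We conclude that $Z'\ge Z_P\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:matrix} for $d=2$]
Let $Z_0=T/(\bar T\ell^2)+Z'$. Its weight is at most $9bK/\bar T+p_0/2=p_0$. We check property (b).

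Suppose that $Z_0<1$. Let $\operatorname{dist}_\rho(z)$ be the infimum of the $\rho$-lengths of polygonal curves from $B_0$ to $z$, and put
\[
\chi(z)=\max\{0,\ 1-8\operatorname{dist}_\rho(z)/(R\ell)\}.
\]
Then $\chi=1$ on $B_0$, and $\chi=0$ outside $B(0,2\ell)$ by Lemma \ref{lem:cross}. Joining nearby points by segments gives
\[
\partial\chi(z)\le\frac{24}{R\ell}\sup_{B(z,2)}\rho\le\frac{24}{R\ell}\Big(1+\frac RJ\sum_{\nu=1}^J\mathbf 1_{\cS_{w_\nu}^+}(z)\Big).
\]
Let $v$ be harmonic on $B_0^+$. Using the convexity of the square, Lemma \ref{lem:stiff} and $\log A\ge R^2\Theta$, we obtain
\[
\cD(\chi,v)\le\frac{1152}{R^2\ell^2}\Big(\|v\|^2_{B_0^+}+\frac{R^2}{J}\sum_{\nu=1}^J\|v\|^2_{\cS_{w_\nu}^+}\Big)\le\frac{1152(1+C_1)}{R^2\ell^2}\|v\|^2_{B_0^+}.
\]
Since $T<\bar T\ell^2$, inequality \eqref{trace} and the choice of $R$ give \eqref{contract}. Thus $Z_0$ is a certificate, and Lemma \ref{lem:criterion} completes the proof.
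\end{proof}

\begin{remark}\label{rem:three}
Theorem \ref{th:matrix} does not extend to $d=3$. The Dirichlet Laplacians of large cubes in $\Z^3$ have inverses with uniformly bounded diagonals, so they satisfy \eqref{H2} by Hadamard's inequality. These inverses converge to the Green function of $\Z^3$, which decays like the inverse of the distance.
\end{remark}

\section{Solving the primal problem using local information}\label{sec:primal}
For $i\in V$ and an integer $k\ge1$, delete from \eqref{primal} all rows with $|z_j-i|>k$. Let $\hat\bu_i^k$ be the $i$th component of the solution of this \emph{truncated problem}. It depends only on the data within distance $k+1$ of $i$, and is found by solving a problem with at most $(2k+3)^d$ subsystems. If $V$ is a rectangle containing the row sites and adjacent sites can communicate, these data can be collected in $k+1$ rounds.

\subsection{Estimates on the truncation error}
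The following theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:net}--\ref{as:noise} hold. There are $C_0$ and $\ell_0$, depending only on the constants in these assumptions and not on $M$ or $p$, such that
\begin{equation}\label{main}
\E\|\hat\bu_i^k-\bu_i^*\|\le C_0e^{-k/\ell_0}\qquad\forall i\in V,\ k\ge1 .
\end{equation}
With $K$ from \eqref{constants} and $C$ depending only on $b$, we have $\ell_0\le CK$ for $d=1$ and $\ell_0\le\exp\exp\exp(CK)$ for $d=2$.
\end{theorem}

\begin{proof}
We first delete a single row. Consider a restricted problem \eqref{restricted} in which two distinct rows $j$ and $x$ are free, and let $n=|z_j-z_x|$. For $s\in I_x$, let $\eta(s)$ be the optimal value of $\lambda_j$ when, in addition, $\lambda_x$ is fixed at $s$. With $x$ free, the optimal $\lambda_j$ equals $\eta(s)$ for some random $s\in I_x$. Fixing $\lambda_x=0$ therefore changes $\lambda_j$ by at most
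\[
\Delta=\int_{I_x}|\eta'(s)|\,ds .
\]
We claim that
\begin{equation}\label{onerow}
\E\Delta\le C_2e^{-n/(4\ell)},
\end{equation}
where $\ell$ is given by Theorem \ref{th:matrix} and $C_2$ depends only on the constants in the assumptions. Let $m=\lfloor(n-3)/(4\ell)\rfloor$, so that $m\ge n/(4\ell)-2$. It suffices to bound $\E|\eta'(s)|$ by a constant times $e^{-m}$ for every deterministic $s\in I_x$.

\emph{Case 1: $j\in\cQ$.} Let $H$ be the matrix of Lemma \ref{lem:det} for the problem with $\lambda_x=s$. Let $c$ be column $x$ of $\nabla^2\Phi_\varepsilon/L$ at its solution, restricted to the free rows. Then $\eta'(s)=-(H^{-1}c)_j$. Positive semidefiniteness of the Hessian that includes row $x$ gives $\ip{c,H^{-1}c}\le\partial_x^2\Phi_\varepsilon/L\le1$. Hence
\[
|\eta'(s)|^2\le(H^{-1})_{jj}\ip{c,H^{-1}c}\le L,
\]
which suffices if $m<1$. If $m\ge1$, then $c$ vanishes on $B(z_j,4m\ell)$, and Theorem \ref{th:matrix} gives $\E|\eta'(s)|\le(2\sqrt L+\ell e^\kappa)e^{-m}$.

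\emph{Case 2: $j\in\cI\cup\cE$.} Here $\eta'$ has no uniform bound, and we first average over $\xi_j$. Let $\Psi(s_0,s)$ be the optimal value of \eqref{restricted} when both $\lambda_j=s_0$ and $\lambda_x=s$ are fixed. This smooth convex function does not depend on $\xi_j$. Its Hessian is a Schur complement with diagonal entries at most $L$, so $|\partial_{12}\Psi|\le L$. The function $\eta$ satisfies
\[
\partial_1\Psi(\eta,s)+\varepsilon\psi_j'(\eta)=\xi_j,\qquad
\eta'(s)=-\frac{\partial_{12}\Psi(\eta,s)}{\partial_{11}\Psi(\eta,s)+\varepsilon\psi_j''(\eta)}.
\]
Changing variables from $\xi_j$ to $s_0=\eta$ cancels the denominator. Consequently,
\begin{equation}\label{average}
\E|\eta'(s)|\le\phi\int_{I_j}\E|\partial_{12}\Psi(s_0,s)|\,ds_0 .
\end{equation}
For $m<1$ the bound $|\partial_{12}\Psi|\le L$ suffices. Suppose that $m\ge1$ and fix $s_0$. Let $H$ be the matrix of Lemma \ref{lem:det} for the problem with both multipliers fixed. Let $c'$ and $c$ be columns $j$ and $x$ of $\nabla^2\Phi_\varepsilon/L$, restricted to the free rows. Since $n>2$, we have
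\[
\partial_{12}\Psi=-L\ip{c',H^{-1}c}.
\]
The vector $c'$ is supported in $B(z_j,2)$ and has norm at most $5\sqrt b$. As before, $\ip{c,H^{-1}c}\le1$ and $c$ vanishes on $B(z_j,4m\ell)$. Theorem \ref{th:matrix} gives $\E|\partial_{12}\Psi|\le L(2+5\sqrt b\,\ell e^\kappa)e^{-m}$. Together with \eqref{average}, this proves \eqref{onerow}.

We now start with all rows free and fix at zero, one at a time, the multipliers of the rows $x$ with $|z_x-i|>k$. Let $\lambda^\varepsilon$ and $\hat\lambda^\varepsilon$ be the first and the last solution in this sequence. Every intermediate problem has the form \eqref{restricted}. For $|z_j-i|\le1$ we thus obtain
\[
\E|\lambda_j^\varepsilon-\hat\lambda_j^\varepsilon|\le C_2\sum_{x:\,|z_x-i|>k}e^{-|z_x-z_j|/(4\ell)}\le C_3e^{-k/(5\ell)},
\]
where $C_3$ depends only on $C_2$, $b$ and $\ell$. By \eqref{ulip}, we have $\E\|\bu_i(\lambda^\varepsilon)-\bu_i(\hat\lambda^\varepsilon)\|\le C_0e^{-k/\ell_0}$ with $C_0=9bc_hC_3/\sigma_F$ and $\ell_0=5\ell$.

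Finally, let $\varepsilon\to0$. On the box $\prod_jI_j$ we have $\Phi_\varepsilon\to\Phi$ uniformly, and the barriers are bounded below and finite in the interior. Every cluster point of $\lambda^\varepsilon$ therefore minimizes the objective of \eqref{dual} on the box. By Lemma \ref{lem:basic}(ii) it solves \eqref{dual}, so $\bu_i(\lambda^\varepsilon)\to\bu_i^*$. The truncated problem satisfies the assumptions with the same constants, so likewise $\bu_i(\hat\lambda^\varepsilon)\to\hat\bu_i^k$. Bounded convergence gives \eqref{main}.
\end{proof}

\begin{corollary}\label{cor:sens}
(i) Let two problems satisfy Assumptions \ref{as:net}--\ref{as:noise} with the same constants. If their subsystems, rows and perturbations coincide within distance $k+1$ of $i$, then the $i$th components of their solutions differ in expected norm by at most $2C_0e^{-k/\ell_0}$.

(ii) Under Assumptions \ref{as:net}--\ref{as:noise}, if $k\ge\max\{1,\ell_0\log(C_0M/(\epsilon\delta))\}$, then $\max_i\|\hat\bu_i^k-\bu_i^*\|\le\epsilon$ with probability at least $1-\delta$.
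\end{corollary}

\begin{proof}
In (i), both problems have the same $\hat\bu_i^k$. Part (ii) follows from Markov's inequality and a union bound.
\end{proof}

In part (i) the distant changes may be large and may alter the active set. By Assumption \ref{as:noise}, they may not be chosen as functions of the noise.

\subsection{Recovering primal feasibility}
The components of $\hat\bu^k=(\hat\bu_i^k)_{i\in V}$ come from different truncated problems, so $\hat\bu^k$ can violate the constraints. Suppose that $\cE=\emptyset$ and that each subsystem knows its component of a Slater vector $\tilde\bu\in\bU$ with $h_j(\tilde\bu)\le-2\gamma$ for all $j\in\cI$. We can then add a local repair step.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\centerline{\textbf{Algorithm (LTR)}$(k)$: local truncation and repair}
\begin{enumerate}
\item For each $i\in V$, compute $\hat\bu_i^k$.
\item For each $j\in\cI$, compute the violation $r_j=\max\{0,h_j(\hat\bu^k)+\xi_j\}$.
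\item For each $i\in V$, output $\bar\bu_i^k=(1-\omega(i))\hat\bu_i^k+\omega(i)\tilde\bu_i$, where
\[
\omega(z)=\min\Big\{1,\ \frac2\gamma\max\Big\{9c_hDe^{-\alpha k},\ \max_{j\in\cI:\,|z_j-z|\le k}r_je^{-\alpha|z_j-z|}\Big\}\Big\}.
\]
\end{enumerate}}}
\end{center}

The output $\bar\bu_i^k$ depends only on the data within distance $2k+2$ of $i$.

\begin{theorem}\label{th:feas}
Let Assumptions \ref{as:net}--\ref{as:noise} hold with $\cE=\emptyset$, and let $\tilde\bu$ be as above. Then $\bar\bu^k$ is feasible for \eqref{primal} for every $k\ge1$ and every realization of $\xi$. Moreover,
\[
\E\|\bar\bu_i^k-\bu_i^*\|\le C_4e^{-k/\ell_1},\qquad0\le\frac1M\,\E\big[F(\bar\bu^k)-F^*\big]\le c_*C_4e^{-k/\ell_1},
\]
where $\ell_1=\max\{\ell_0,1/\alpha\}$ and $C_4$ depends only on the constants in the assumptions.
\end{theorem}

\begin{proof}
Since $\bu^*$ is feasible,
\begin{equation}\label{viol}
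r_j\le c_h\sum_{i:\,|i-z_j|\le1}\|\hat\bu_i^k-\bu_i^*\|\le9c_hD .
\end{equation}
Removing the restriction $|z_j-z|\le k$ thus leaves $\omega$ unchanged. It follows that $\log\omega$ is $\alpha$-Lipschitz, and $|\omega(i)-\omega(z_j)|\le(e^\alpha-1)\omega(z_j)$ for $|i-z_j|\le1$. Write $\omega_j=\omega(z_j)$. The convexity of each $h_{ji}$ gives
\begin{align*}
h_j(\bar\bu^k)+\xi_j&\le(1-\omega_j)\big(h_j(\hat\bu^k)+\xi_j\big)+\omega_j\big(h_j(\tilde\bu)+\xi_j\big)+9c_hD(e^\alpha-1)\omega_j\\
&\le(1-\omega_j)r_j-\gamma\omega_j/2 .
\end{align*}
The last expression is nonpositive, because either $\omega_j=1$ or $\omega_j\ge2r_j/\gamma$. This proves feasibility. Next,
\[
\|\bar\bu_i^k-\hat\bu_i^k\|\le D\omega(i)\le\frac{2D}\gamma\Big(9c_hDe^{-\alpha k}+\sum_{j\in\cI}r_je^{-\alpha|z_j-i|}\Big).
\]
Taking expectations and using \eqref{viol} and \eqref{main}, we get the first estimate. The second follows because $F$ is $c_*$-Lipschitz in each block on $\bU$.
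\end{proof}

\subsection{The perturbation cannot be omitted}\label{sec:example}
The following example is of the same kind as the one in \cite{LHQ}. For $n\ge1$ consider
\[
\min_{\bu\in[-1,1]^{n+1}}\ \frac12\sum_{i=0}^n(\bu_i-a_i)^2\qquad\text{s.t.: }\ \bu_j+\bu_{j+1}+\xi_j\le0\quad(0\le j<n).
\]
Here $a_0=\frac12+\delta$ with $\delta=\pm\frac14$, $a_n=\frac12$, and $a_i=1$ otherwise. Assumptions \ref{as:net}--\ref{as:slater} hold with $\gamma=1$, uniformly in $n$. Suppose that $|\xi_j|\le1/(8n^2)$, which includes the case $\xi=0$.

First treat the constraints as equalities and ignore the box. For $\xi=0$ the solution and the multipliers are
\[
\bu_i=\frac{(-1)^i\delta}{n+1},\qquad\lambda_j=\frac12+(-1)^j\delta\,\frac{n-j}{n+1}\ge\frac14 .
\]
A nonzero $\xi$ adds a term $(\bu',\lambda')$ that does not depend on $\delta$. The sequence $(-1)^i\bu_i'$ has mean zero and increments of size $|\xi_i|$, so $|\bu_i'|\le1/(8n)$. The relations $\lambda_{i-1}'+\lambda_i'=-\bu_i'$, with $\lambda_{-1}'=0$, then give $|\lambda_j'|\le1/8$. All multipliers remain positive and the box is inactive, so we have found the solution of the original problem.

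The two values of $\delta$ give values of $\bu_n^*$ that differ by $1/(2(n+1))$. A rule at subsystem $n$ that uses only data at distance less than $n$ cannot distinguish them. Its expected error is therefore at least $1/(4(n+1))$ for one of the two. Thus \eqref{main} fails without noise, and its constants must depend on $\phi$.

\section{Distributed MPC problems for constrained network systems}\label{sec:mpc}
We consider subsystems on $V\subset\Z^2$ with dynamics
\begin{equation}\label{dyn}
x_i(t+1)=\sum_{i':\,|i'-i|\le1}\big(A_{ii'}x_{i'}(t)+B_{ii'}u_{i'}(t)\big)+w_i(t),\qquad0\le t<N,
\end{equation}
where the initial state is given and $w$ is a known forecast. The local dimensions and matrices are assumed to be uniformly bounded. The perturbation $\xi$ can arise in two ways.

\subsection{Random tightening of the coupling constraints}
Let $w=0$. As in \cite{NN}, take quadratic local stage and terminal costs and polyhedral local state and terminal constraints. Assume that the input weights are uniformly positive definite, that the state weights are positive semidefinite, and that the input sets are convex and compact. Assume also uniform bounds on the weights, the input sets, the local initial states, and the number and coefficients of the local inequalities.

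After elimination of the states, $x_i(t)$ is an affine function of the inputs within distance $N$. We group the subsystems into $N\times N$ squares. The input costs then give the functions $f_i$, the state costs give the rows in $\cQ$, and the state constraints give the rows in $\cI$. Assumptions \ref{as:net} and \ref{as:data} hold with constants that depend on $N$ but not on the size of the network.

\begin{corollary}
In this setting, suppose that a Slater vector with margin $2\gamma$ is known. Tighten each state inequality by an independent amount, uniform on $[0,\epsilon_c]$, where $0<\epsilon_c\le\gamma$. Then the input sequence computed by algorithm \textbf{(LTR)} always satisfies the constraints of the original MPC problem. At each subsystem, its expected distance from the centralized solution of the tightened problem is at most $C_4e^{-k/\ell_1}$. The constants depend on $N$, $\gamma$, $\epsilon_c$ and the local bounds, but not on the number of subsystems.
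\end{corollary}

\begin{proof}
Apply Theorem \ref{th:feas} with $\phi=1/\epsilon_c$, and note that $\xi\ge0$.
\end{proof}

By weak duality and Lemma \ref{lem:basic}(ii), tightening raises the optimal cost by at most $\Lambda\epsilon_c$ per inequality. The exponential estimate concerns the tightened problem for a fixed $\epsilon_c$. It does not give exponential accuracy for the untightened problem, which Section \ref{sec:example} rules out in general.

\subsection{Noisy forecasts and long horizons}
If the forecast itself contains noise, no tightening is needed. Let the subsystems form a chain, $V\subset\Z$. We keep the states as variables and place $(x_i(t),u_i(t))$ at the site $(i,t)\in\Z^2$. Each such pair is constrained to an arbitrary convex compact set of bounded diameter, which for $t=0$ also fixes the initial state. The local costs are uniformly strongly convex and Lipschitz. The components of \eqref{dyn} are the rows in $\cE$.

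\begin{corollary}
In this setting, suppose that the MPC problem is feasible for all forecasts that differ from a nominal one by at most $2\gamma$ in each entry. Suppose that the entries of the actual forecast differ from the nominal ones by independent variables in $[-\gamma,\gamma]$ with densities at most $\phi$. Retain only the equations \eqref{dyn} with $t\le k$ for subsystems within distance $k$ of $i$. Then the resulting first input of subsystem $i$ differs from the centralized optimal one by at most $C_0e^{-k/\ell_0}$ in expectation. The constants depend neither on the length of the chain nor on $N$. For a single plant, $\ell_0=\mathcal O(1+\phi)$ when the other constants are fixed.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} at the site $(i,0)$ with $d=2$. For a single plant, use the sites $t\in\Z$ and $d=1$.
\end{proof}

Both corollaries concern the problem solved at one sampling instant, from an initial state that is independent of the perturbation. Preservation of the margin and stability in closed loop require separate arguments and are not claimed here.

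\section{Conclusions}
For strongly convex programs with bounded data and a uniform feasibility margin on one- and two-dimensional networks, we have shown that independent perturbations of the coupling constraints make the solution exponentially local in expectation. Uniform linear independence of the active constraints is not needed. The proof rests on a determinant estimate that follows from convexity and, in the plane, on a cutoff adapted to the random dual Hessian.

Two questions remain. We do not know whether the decay length in the plane is polynomial in $\phi$. We also do not know whether Theorem \ref{th:main} holds for $d\ge3$. By Remark \ref{rem:three}, a proof would need more than the determinant estimate.

\section*{Appendix}
\emph{Proof of Lemma \ref{lem:basic}.}
(i) Let $\mathbf v=\bu_i(\lambda)$ and $\mathbf v'=\bu_i(\lambda')$. Both inner objectives are $\sigma_F$-strongly convex. Adding their quadratic growth inequalities, we get
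\[
\sigma_F\|\mathbf v-\mathbf v'\|^2\le\sum_{j:\,|z_j-i|\le1}(\lambda_j-\lambda_j')\big(h_{ji}(\mathbf v')-h_{ji}(\mathbf v)\big),
\]
which implies \eqref{ulip}. Each $q_i$ is concave. By Danskin's theorem, $\partial_j\Phi(\lambda)=-h_j(\bu(\lambda))$, with the additional term $\lambda_j$ if $j\in\cQ$. A row involves at most nine subsystems, so \eqref{glip} follows from \eqref{ulip}.

(ii) Given a dual feasible $\lambda$, let $s_j=1$ if $\lambda_j\ge0$ and $s_j=-1$ otherwise. By Assumption \ref{as:slater}, some $\tilde\bu\in\bU$ is feasible for the perturbations $\xi_j+\gamma s_j$. Hence
\begin{equation}\label{sign}
\lambda_j\big(h_j(\tilde\bu)+\xi_j\big)\le-\gamma|\lambda_j|\qquad\forall j\in\cI\cup\cE .
\end{equation}
Evaluating the inner objectives at $\tilde\bu$ gives
\[
\Phi(\lambda)-\ip{\xi,\lambda}\ge-\sum_i\max_{\bU_i}f_i+\gamma\sum_{j\in\cI\cup\cE}|\lambda_j|+\sum_{j\in\cQ}\big(\tfrac12\lambda_j^2-c_Q|\lambda_j|\big).
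\]
The dual objective is thus coercive and has a minimizer. Let $\lambda$ be any minimizer. Its optimality conditions say that $\bu(\lambda)$ is feasible, that $\lambda_j(h_j(\bu(\lambda))+\xi_j)=0$ for $j\in\cI\cup\cE$, and that $\lambda_j=h_j(\bu(\lambda))$ for $j\in\cQ$. Therefore $F(\bu(\lambda))=\ip{\xi,\lambda}-\Phi(\lambda)$, and weak duality gives $\bu(\lambda)=\bu^*$. In addition, $|\lambda_j|\le c_Q$ for $j\in\cQ$.

Take $\tilde\bu$ as in \eqref{sign} and put $\Delta_{ji}=h_{ji}(\bu_i^*)-h_{ji}(\tilde\bu_i)$, with $\Delta_{ji}=0$ for $|i-z_j|>1$. Then $|\Delta_{ji}|\le c_hD$. Optimality in the $i$th inner problem gives the first of the following inequalities, and complementarity together with \eqref{sign} gives the second:
\[
\sum_{j\in\cI\cup\cE}\lambda_j\Delta_{ji}\le c_*D\quad(i\in V),\qquad\lambda_j\sum_i\Delta_{ji}\ge\gamma|\lambda_j|\quad(j\in\cI\cup\cE).
\]
Fix $j_0\in\cI\cup\cE$ and let $\pi(z)=e^{-\alpha|z-z_{j_0}|}$. Multiply the first inequality by $\pi(i)$ and sum over $i$. Replacing $\pi(i)$ by $\pi(z_j)$ changes the contribution of row $j$ by at most
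\[
9c_hD(e^\alpha-1)\pi(z_j)|\lambda_j|=\frac\gamma2\,\pi(z_j)|\lambda_j| .
\]
The second inequality now yields
\[
\frac\gamma2\sum_{j\in\cI\cup\cE}\pi(z_j)|\lambda_j|\le c_*D\sum_{z\in\Z^d}e^{-\alpha|z|}.
\]
Keeping only the term $j_0$, we obtain $|\lambda_{j_0}|\le\Lambda$.\qed

\end{document}
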